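# DETERMINING THE BOOLEAN RULE OF A THRESHOLD NETWORK FROM ITS PROBABILISTIC RULES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A probabilistic rule of order $r$ gives the probability that a network fires when $r$ of its $n$ inputs are fixed. We ask how large $r$ must be for these rules to distinguish the network from every other Boolean function. Suppose that the first hidden layer has a fixed number $k\ge2$ of threshold neurons with $\ell$-bit weights, where $\log_2 n\le\ell\le n$. We prove that order $O(\min\{\ell,(n\ell^{k-1})^{1/(k+1)}\})$ suffices whenever every input vector has probability at least $2^{-O(n)}$. This bound is tight under the uniform distribution for $\ell\le n^{2k/(3k-1)}/\ln n$. Over the whole range of $\ell$, it is tight under a distribution exponentially close to uniform. For two neurons with $n$-bit weights the worst-case order is therefore $\Theta(n^{2/3})$, although the threshold degree can be $\Omega(n)$.

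***Keywords*** neural networks, Boolean functions, rule extraction, Chow parameters, threshold degree

## 1 Introduction

An explanation of a neural network is incomplete if a different classifier has the same explanation. Liu et al. (2020) extract two kinds of explanation from a network of threshold neurons. The Boolean rule describes the network exactly. The probabilistic rules are the conditional probabilities $Pr(z=1\mid x_{i_1}=b_1,\ldots,x_{i_r}=b_r)$ of the output $z$, which they compute by dynamic programming when the first hidden layer is small. We study the relation between the two: for which $r$ do the probabilistic rules determine the Boolean rule?

Under the uniform distribution, the rules of order at most $r$ are equivalent to the Fourier coefficients of degree at most $r$. The relevant earlier results are the following.

- One neuron: Order 1 suffices (Chow, 1961).
- Polynomial threshold functions: Order $d$ suffices for the sign of a polynomial of degree $d$ (Bruck, 1990). The least such $d$ is the *threshold degree*. Diakonikolas and Kane (2019) give a robust version.
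- Small weights: A function of $k$ neurons with $\ell$-bit weights, $\ell\ge\log_2 n$, has threshold degree $O(k^2\ell)$ (Beigel et al., 1995; Klivans et al., 2004).
- Large weights: A conjunction of two neurons with $O(n)$-bit weights can have threshold degree $\Omega(n)$ (Sherstov, 2013b).
- Random functions: Following Vershynin (2024) and Chen (2026), Anthony (2027) calls the least sufficient order the *Fourier determination degree*. He shows that for a random function it is $n/2-(\frac12+o(1))\sqrt{n\ln n}$, slightly below the threshold degree.

Thus the classical argument gives no sublinear bound even for two neurons. We show that a sublinear bound nevertheless holds for every fixed $k$, with arbitrary weights and arbitrary later layers. The answer is governed by

$$\rho=\min\{\ell,\ (n\ell^{k-1})^{1/(k+1)}\},$$

which agrees with the threshold degree bound up to $\ell=\sqrt n$ and grows more slowly afterwards.

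Section 3 proves the upper bound, without assuming independent inputs. Section 4 proves matching lower bounds for conjunctions of $k$ neurons. For the largest weights, the matching lower bound uses a distribution that is nearly, but not exactly, uniform.

## 2 Preliminaries

### 2.1 Neural Networks

Throughout, $k\ge2$ is fixed, $n$ is large, and $\ell\ge\log_2n$. Implicit constants depend only on $k$. We write $|v|$ for the Euclidean norm, put $s_+=\max\{s,0\}$, and set $\operatorname{sgn}0=1$. Outputs are coded as $\pm1$.

**Definition 1.** *A $(k,\ell)$-network is a function $f:\{0,1\}^n\to\{\pm1\}$ of the form*
$$f(x)=F(\operatorname{sgn}a_1(x),\ldots,\operatorname{sgn}a_k(x)),$$
*where $F:\{\pm1\}^k\to\{\pm1\}$ is arbitrary and each $a_j$ is affine, with integer coefficients of absolute value at most $2^\ell$.*

The function $F$ represents all layers after the first hidden one. Every threshold function has a representation with $\ell=O(n\log n)$ (Muroga, 1971).

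### 2.2 Probabilistic Rules and Witnesses

Let $P$ be a distribution on $\{0,1\}^n$ with full support.

**Definition 2.** *The rules of order $r$ of a Boolean function $f$ are the numbers $Pr_P(f=1\mid x_T=v)$, where $T$ is a set of $r$ inputs and $v\in\{0,1\}^T$. We denote by $\operatorname{ord}_P(f)$ the least $r$ such that no other Boolean function has the same rules of order at most $r$.*

**Definition 3.** *An $r$-witness for $f$ is a nonzero function $\lambda\ge0$ such that $\sum_x\lambda(x)f(x)p(x)=0$ for every polynomial $p$ of degree at most $r$.*

**Lemma 4.** *We have $\operatorname{ord}_P(f)>r$ if and only if $P\cdot1_S$ is an $r$-witness for some set $S$.*

*Proof.* The indicators of the conditions $x_T=v$ on at most $r$ inputs span the polynomials of degree at most $r$. Hence $f$ and $g$ have the same rules exactly when $P\cdot(f-g)$ is orthogonal to these polynomials. If $S$ is the set on which they differ, then $f-g=2f1_S$. □

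By linear programming duality, an $r$-witness exists exactly when the threshold degree exceeds $r$. The witnesses in Lemma 4 are special because their nonzero values cannot be very small.

## 3 Rules of Sublinear Order Determine the Network

### 3.1 Tilting a Witness

Let $f$ be a $(k,\ell)$-network and let $P\cdot1_S$ be an $r$-witness for it. Replacing $a_j$ by $2a_j+1$ preserves its sign, so we may assume $1\le|a_j(x)|\le e^{3\ell}$. Put $y(x)=(\ln|a_j(x)|)_{j\le k}\in[0,3\ell]^k$. For $u\in\mathbb R^k$ define

$$\Phi(u)=\ln\sum_{x\in S}P(x)e^{u\cdot y(x)},\qquad \nu_u(x)=P(x)e^{u\cdot y(x)-\Phi(u)}\quad(x\in S).$$

The function $\Phi$ is convex, and its partial derivatives lie in $[0,3\ell]$. The relative entropy of the distribution $\nu_u$ with respect to $\nu_v$ is

$$D_u(v)=\Phi(v)-\Phi(u)-(v-u)\cdot\nabla\Phi(u),$$

which is nonnegative and convex in $v$. Let $\eta=2^{-k-2}$.

**Lemma 5.** *For every $u$, the set $\{v\in\mathbb Z_{\ge0}^k:\ \sum_jv_j\le r,\ D_u(v)\le\eta\}$ misses one of the $2^k$ residue classes modulo 2.*

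*Proof.* Suppose that it meets every class $I\in\{0,1\}^k$. Write $\sigma=(\operatorname{sgn}a_j(x))_j$ and $\sigma^I=\prod_j\sigma_j^{I_j}$. If $v\equiv I$ is in the set, then testing the witness against $\prod_ja_j^{v_j}$ gives $E_{\nu_v}[F(\sigma)\sigma^I]=0$. Pinsker's inequality gives $\|\nu_u-\nu_v\|_1^2\le2\eta$. Therefore

$$\sum_I\left(E_{\nu_u}[F(\sigma)\sigma^I]\right)^2\le2^{k+1}\eta=\tfrac12 .$$

By Parseval's identity the left side equals $2^k\sum_{s\in\{\pm1\}^k}\nu_u(\sigma=s)^2\ge1$, a contradiction. □

### 3.2 The Upper Bound

The function $\Phi$ is almost linear in the radial direction, so the set $\{D_u\le\eta\}$ contains a long thin needle. We will show that a needle in a random direction meets all residue classes once its volume is large.

**Theorem 6.** *Let $f$ be a $(k,\ell)$-network, and suppose that $P(x)\ge2^{-b}$ for all $x$, where $b\ge\ell$. Then*
$$\operatorname{ord}_P(f)=O\left(\min\{\ell,\ (b\ell^{k-1})^{1/(k+1)}\}\right).$$

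*Proof.* By Lemma 4 it suffices to bound $r$ in the setting of Section 3.1. Put

$$\Delta_d(u)=\Phi(u+d)+\Phi(u-d)-2\Phi(u)=D_u(u+d)+D_u(u-d).$$

For vectors $d_1,\ldots,d_k$, convexity gives

$$\sum_j\Delta_{d_j}(u)\le\eta\quad\Longrightarrow\quad D_u\le\eta\ \text{ on }\ u+\sum_j[-\tfrac1k,\tfrac1k]\,d_j. \tag{1}$$

Also, if $g$ is smooth and convex and $t$ is uniform on $[t_0,t_1]$, then

$$E[g(t+\tau)+g(t-\tau)-2g(t)]\le\tau^2\,\frac{g'(t_1+\tau)-g'(t_0-\tau)}{t_1-t_0}, \tag{2}$$

because the second difference equals $\int(\tau-|s|)_+\,g''(t+s)\,ds$.

*The first bound.* Take $u$ uniform on $[1,1+3k^3\ell/\eta]^k$ and $d_j=k\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. By (2), the sum in (1) has mean at most $\eta$. So for some $u$ we have $D_u\le\eta$ on $u+[-1,1]^k$. This cube meets every residue class, and Lemma 5 gives $r=O(\ell)$.

*The second bound.* Let $\gamma=\sqrt{\eta/(64k)}$ and $H=C(b\ell^{k-1})^{1/(k+1)}$, where $C$ is a large constant. By the first bound we may assume $H\le\ell$. Set

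$$\tau_1=\gamma H/\sqrt b\le H/2,\qquad\tau_2=\gamma\sqrt{H/\ell}<1 .$$

Choose $t\in[H,2H]$ and $\xi,\zeta\in[0,2)^{k-1}$ uniformly and independently. Define

$$u(s)=(s,\ \zeta+s\xi),\qquad u=u(t),\qquad d_1=\tau_1(1,\xi),\qquad d_j=\tau_2\mathbf e_j\quad(j\ge2).$$

For fixed $\xi$ and $\zeta$, consider

$$g(s)=\Phi(u(s))-s\max_{x\in S}\,(1,\xi)\cdot y(x).$$

This function is convex and nonincreasing, and for $s\ge0$ it lies in $[-b,6k\ell]$. Hence $-g'(H/2)\le14kb/H$, and (2) gives $E\Delta_{d_1}(u)\le14k\gamma^2$.

For $j\ge2$, fix all random choices except the coordinate of $\xi$ that enters $u_j$. Then $u_j$ is uniform on an interval of length at least $2H$, so $E\Delta_{d_j}(u)\le3\ell\tau_2^2/(2H)\le2\gamma^2$. By Markov's inequality, the hypothesis of (1) fails with probability at most $16k\gamma^2/\eta=1/4$.

Now fix $t$ and a class $I$. At least $\lfloor\tau_1/k\rfloor$ integers $s\equiv I_1\pmod 2$ satisfy $|s-t|\le\tau_1/k$. Call such an $s$ a *hit* if $\zeta+s\xi$ is within $\tau_2/k$ of $(I_2,\ldots,I_k)$ modulo 2 in every coordinate. For distinct integers $s$, the points $\zeta+s\xi$ are uniform and pairwise independent modulo 2. The number of hits therefore has mean at least $\lfloor\tau_1/k\rfloor(\tau_2/k)^{k-1}$, and its variance is at most its mean. Since

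$$\tau_1\tau_2^{k-1}=\gamma^kC^{(k+1)/2},$$

the mean exceeds $2^{k+1}$ when $C$ is large. By Chebyshev's inequality and a union bound, every class has a hit with probability at least $1/2$.

Choose an outcome for which this happens and the hypothesis of (1) holds. For each class $I$, rounding $u(s)$ at a hit gives $v\in\mathbb Z^k_{\ge0}$ with $v\equiv I$, $D_u(v)\le\eta$ and $\sum_jv_j=O(H)$. Lemma 5 now gives $r=O(H)$. □

**Corollary 7.** *Suppose that $P(x)\ge2^{-Kn}$ for all $x$, where $K$ is fixed. With constants depending also on $K$, the following hold.*

1. *Every $(k,\ell)$-network with $\ell\le n$ has $\operatorname{ord}_P(f)=O(\rho)$.*
2. *Every threshold network with $k$ neurons in its first hidden layer has $\operatorname{ord}_P(f)=O((n\log n)^{k/(k+1)})$, whatever its weights.*

The hypothesis holds in the model of Liu et al. (2020), where the inputs are independent with $O(1)$-bit probabilities, provided no input is constant. Theorem 6 also shows that the function of Sherstov (2013b), whose threshold degree is $\Omega(n)$, has Fourier determination degree $O(n^{2/3})$.

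## 4 Rules of Smaller Order Do Not Suffice

Define $A(z)=1$ if all coordinates of the vector $z$ are nonnegative, and $A(z)=-1$ otherwise. Our networks have the form $A(a_1,\ldots,a_k)$. The task is to construct witnesses whose nonzero values are within a factor $2^{O(n)}$ of one another.

### 4.1 Polynomials and the Positive Orthant

We begin with an exact witness in two dimensions. Its univariate ingredients come from the moment problem for the log-normal distribution (Stieltjes, 1894; Leipnik, 1981). The idea of combining two univariate obstructions into one for a conjunction is due to Sherstov (2013a).

**Lemma 8.** *Let $0<\alpha\le1$ and $\beta=16/\alpha$. Let $Y_1=\beta m$, where $m\in\mathbb Z$ has probability proportional to $e^{-\beta m^2/2}$. Let $Y_2$ be an independent centered Gaussian of variance $\alpha$. There are nonnegative functions $\omega_\sigma$ of $(Y_1,Y_2)$, for $\sigma\in\{\pm1\}^2$, with sum 4, such that every Laurent polynomial $p$ satisfies*
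$$E\sum_\sigma\omega_\sigma A(\sigma)\,p(\sigma_1e^{Y_1},\sigma_2e^{Y_2})=0 .$$

*Proof.* Put $h_1=(-1)^m$ and $h_2=\cos(\pi Y_2/\alpha)$. Completing the square gives, for every integer $u$,

$$E[h_ie^{uY_i}]=(-1)^u\delta_i\,E[e^{uY_i}],\qquad\text{where }\delta_1=E(-1)^m,\quad\delta_2=e^{-\pi^2/(2\alpha)}.$$

Since $1-\delta_1\le5e^{-\beta/2}\le\delta_2$, we have $(1+\delta_1)(1+\delta_2)\ge2$. Multiply $h_2$, and hence $\delta_2$, by a number in $[0,1]$ so that equality holds. Define

$$\omega_\sigma=(1+\sigma_2h_1)(1+\sigma_1h_2).$$

The sum $\sum_\sigma A(\sigma)\sigma_1^u\sigma_2^v$ is $-2$ if $u$ and $v$ are both even, and 2 otherwise. Hence, for the monomial with exponents $(u,v)$, the expectation in the lemma is

$$\pm2\,(1-\delta_1-\delta_2-\delta_1\delta_2)\,E[e^{uY_1+vY_2}]=0 .\qquad\square$$

Given $R$ and $w$, write a polynomial in $k$ variables as $q(z)=\sum_uc_u(e^{-3R}z)^u$, and define

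$$\|q\|_s=\max_u|c_u|e^{s|u|},\qquad \Omega=\{z\in(\mathbb Z\setminus\{0\})^k:\ |(\ln|z_j|-3R)_{j\le k}|\le R+w\}.$$

If $q$ has degree at most $r$, then

$$|q(z)|\le(r+1)^ke^{rw}\|q\|_R\qquad(z\in\Omega). \tag{3}$$

**Proposition 9.** *There is a constant $c>0$ with the following property. Suppose that $r\ge1$, $1/c\le w\le R$ and $r^k\le cwR^{k-1}$. Then for every $q$ of degree at most $r$ there is $z\in\Omega$ with*
$$-A(z)q(z)\ge e^{-O(r)}\|q\|_R .$$

Bun and Juvekar (2026, Lemma 1.4) prove a statement of this kind with a loss of $2^{O(r^2)}$. This corresponds to taking $w$ and $R$ of order $r$ here. The smaller loss $e^{O(rw)}$ in (3) is what allows us to pass $r=\sqrt n$.

*Proof.* Normalize $\|q\|_R=1$, and let the maximum be attained at $u^*=|u^*|\theta$, where $\theta$ is a unit vector. Put

$$Q(y)=\sum_u|c_u|e^{u\cdot y},\qquad \Psi(v)=r\left(\frac{|v|^2}R+\frac{(v\cdot\theta)^2}w\right).$$

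Since $|R\theta+v|-R\le v\cdot\theta+|v|^2/(2R)$, we have

$$r(|R\theta+v|-R)_+\le\frac{rw}4+\Psi(v),\qquad Q(R\theta+v)\le(r+1)^ke^{rw/4+\Psi(v)}. \tag{4}$$

*Choosing a plane.* The quadratic form $\Psi$ has determinant $(r/R)^{k-1}(r/R+r/w)\le2c$. Take vectors attaining the first two successive minima of $\mathbb Z^k$ under $\Psi$, and let $g_1,g_2$ be a reduced basis of the lattice of all integer points in their span. A reduced basis in rank two attains both minima. So for small $c$, Minkowski's second theorem gives

$$\Psi(g_1)\le\Psi(g_2),\qquad\Psi(g_1)\Psi(g_2)\le O(c^{2/k})\le2^{-18}.$$

The vectors $g_1,g_2$ extend to a basis of $\mathbb Z^k$, so they are independent modulo 2.

Apply Lemma 8 with $\alpha=\min\{1,1/(32\Psi(g_2))\}$. Both $\alpha\Psi(g_2)$ and $\beta\Psi(g_1)$ are then at most $1/32$. The vector $G=Y_1g_1+Y_2g_2$ therefore satisfies

$$\Psi(G)\le\frac{Y_1^2/\beta+Y_2^2/\alpha}{16},\qquad Ee^{4\Psi(G)}\le\sqrt2\sum_{m\in\mathbb Z}e^{-\beta m^2/4}\le2 .$$

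Write $\bar Q=Q(R\theta+G)$. Since $\bar Q\ge e^{u^*\cdot G}$ and $EG=0$, we have $E\bar Q\ge1$. Call an outcome *good* if $\Psi(G)\le rw/4$. By (4),

$$E[\bar Q;\ \text{not good}]\le2(r+1)^ke^{-rw/2}. \tag{5}$$

*Finding a real point.* Let $U$ be independent and uniform on $[0,1]^k$. Define $z_\sigma\in\mathbb R^k$ by

$$(z_\sigma)_j=\sigma_1^{g_{1j}}\sigma_2^{g_{2j}}\exp(3R+R\theta_j+G_j+U_j).$$

Independence modulo 2 gives $A(z_\sigma)=A(\sigma)$. For fixed $U$, the value $q(z_\sigma)$ is a Laurent polynomial in $\sigma_1e^{Y_1}$ and $\sigma_2e^{Y_2}$. Lemma 8 thus yields

$$E\sum_\sigma\omega_\sigma\,(-A(z_\sigma)q(z_\sigma))_+=\frac12\,E\sum_\sigma\omega_\sigma|q(z_\sigma)|. \tag{6}$$

For any polynomial $p$ of degree at most $r$, the sum of the absolute values of its coefficients is at most $e^{O(r)}E|p(e^{U_1},\ldots,e^{U_k})|$. To see this, expand $p$ in products of Legendre polynomials on $[1,e]$. Each expansion coefficient is at most $O((2r+1)^k)$ times this mean, and each product has absolute coefficient sum $e^{O(r)}$.

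It follows that $E_U|q(z_\sigma)|\ge\kappa\bar Q$ for some $\kappa=e^{-O(r)}$, so (6) is at least $2\kappa E\bar Q$. On the other hand, $|q(z_\sigma)|\le e^r\bar Q$. By (5), the outcomes that are not good contribute at most $\kappa$ to the left side of (6) when $c$ is small. The good outcomes therefore contribute at least

$$2\kappa E\bar Q-\kappa\ge\tfrac\kappa2\,E(\bar Q+1).$$

Since $\sum_\sigma\omega_\sigma=4$, some good outcome and some $\sigma$ satisfy

$$-A(z_\sigma)q(z_\sigma)\ge\tfrac\kappa8(\bar Q+1).$$

*Rounding.* By (4), $|R\theta+G|\le R+w/2$. So every coordinate of $z_\sigma$ has absolute value at least $e^R$, and the nearest integer point lies in $\Omega$ and has the same signs. Rounding changes $q$ by at most $2re^{r-R}\bar Q$. As $r\le c^{1/k}R$, this is at most $\kappa\bar Q/8$ for small $c$. □

### 4.2 From Inequalities to Rules

The first lemma turns an inequality into a witness of bounded range. This use of duality follows Razborov and Sherstov (2010).

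**Lemma 10.** *Let $X$ be finite, let $f:X\to\{\pm1\}$, and let $K>0$. Let $\mathcal P$ be a linear space of functions on $X$ such that $\max|p|\le K\max(-fp)$ for all $p\in\mathcal P$. Then some $\lambda:X\to[1,1+K|X|]$ satisfies $\sum_x\lambda fp=0$ for all $p\in\mathcal P$.*

*Proof.* On the space $f\mathcal P$, the functional $h\mapsto-\sum_xh(x)$ is dominated by the sublinear functional $K|X|\max h$. By the Hahn–Banach theorem it has a dominated extension to $\mathbb R^X$. Such an extension is $K|X|$ times the expectation under a probability vector $\pi$. Take $\lambda=1+K|X|\pi$. □

A distribution on bits is *$d$-wise uniform* if any set of at most $d$ bits is uniformly distributed. Call $P$ *nearly uniform* if it is $n/20$-wise uniform and $|2^nP(x)-1|\le2^{-n/10}$ for all $x$.

**Lemma 11.** *Suppose that a function $f_0$ of $N\le n/20$ variables has an $r$-witness $\lambda$ whose nonzero values lie in $[1,2^{n/20}]$. Let $f$ be $f_0$ regarded as a function of $n$ variables. Then $\operatorname{ord}_P(f)>r$ for some nearly uniform $P$. If $\lambda$ is integer-valued, then $P$ can be taken to be uniform.*

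*Proof.* Necessarily $r<N$. By the Gilbert–Varshamov bound there is a binary linear code of length $n-N$, dimension at least $n/3$ and minimum distance greater than $n/20$. The cosets of its dual partition $\{0,1\}^{n-N}$ into at least $2^{n/3}$ sets of equal size. The uniform distribution on each coset is $n/20$-wise uniform.

If $\lambda$ is integer-valued, let $S$ contain $\lambda(x)$ cosets above each $x\in\{0,1\}^N$. The average of a polynomial of degree at most $r$ over a coset does not depend on the coset, and has degree at most $r$ in $x$. Hence $1_S$ is an $r$-witness, and Lemma 4 applies.

In general, first multiply $\lambda$ by $2^{n/10}$. Above each $x$ with $\lambda(x)>0$, put $\lceil\lambda(x)\rceil$ cosets into $S$, and give their points probability $2^{-n}\lambda(x)/\lceil\lambda(x)\rceil$. Spread the removed mass evenly over equally many other cosets above the same $x$. All remaining points keep probability $2^{-n}$. The first $N$ bits are then uniform, and given these bits the others are $n/20$-wise uniform. So $P$ is nearly uniform, and $P\cdot1_S$ is an $r$-witness as before. □

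Next we encode an integer by bits. The construction is that of Sherstov (2013b). We include a proof because we need a lower bound on the probabilities.

**Lemma 12.** *Let $r\ge1$, $m\ge200r$ and $2\le M\le2^{m/6}$ be integers. There is a linear form*
$$t(x,x')=\sum_{i=1}^mg_ix_i-M\sum_{i=1}^mx'_i,\qquad g_i\in\{0,\ldots,M-1\},$$
*on $\{0,1\}^{2m}$ with the following property. For every integer $\tau$ with $|\tau|<M$, there is a distribution $\mu_\tau$ on $t^{-1}(\tau)$ under which $x$ is $2r$-wise uniform and every point of $t^{-1}(\tau)$ has probability at least $2^{-2m}$.*

*Proof.* Choose $g_0,\ldots,g_m$ uniformly and independently modulo $M$. The residues $g_0+\sum_ig_ix_i$ are uniform and pairwise independent. Let $X_s$ be the set of $x$ with residue $s$, and let $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$. The error

$$M2^{-m}\sum_{x\in X_s}\chi_T(x)-1_{T=\emptyset}$$

has mean zero and variance at most $M2^{-m}$. At most $2^{m/6}$ sets $T$ have size at most $4r\le m/50$. Summing over these sets and over $s$ shows that, for some choice of the $g_i$, all these errors are at most $2^{-m/4}$ in absolute value. We may discard $g_0$, which only relabels the classes.

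Fix $s$, and consider the matrix with entries $M2^{-m}\sum_{X_s}\chi_T\chi_{T'}$, indexed by the sets of size at most $2r$. It differs from the identity by a matrix whose absolute column sums are at most $2^{-m/12}\le1/3$. Hence it maps some vector $(c_T)$, within $\ell_1$-distance $1/2$ of $\mathbf e_\emptyset$, to $\mathbf e_\emptyset$. Then $M2^{-m}\sum_Tc_T\chi_T$ is a $2r$-wise uniform distribution on $X_s$, with all probabilities at least $2^{-m}$.

Draw $x$ from this distribution for $s\equiv\tau$. Then draw $x'$ uniformly among the vectors of Hamming weight $(\sum_ig_ix_i-\tau)/M\in\{0,\ldots,m\}$. □

Call a copy of these $2m$ bits a *gadget*, and call $t$ its *value*. Consider several disjoint gadgets with $N$ bits in total. We use $x$ for all their unprimed bits, $t$ for their vector of values, and $\mu_\tau$ for the product distribution. A function is *symmetric* if it is invariant under permutations of the primed bits within each gadget.

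A symmetric polynomial $p$ of degree at most $r$ is a polynomial of degree at most $r$ in $x$ and the Hamming weights of the primed blocks. So it can be written as $p^*(x,t)$, with $p^*$ of degree at most $r$. For integer vectors $\tau$ with all $|\tau_i|<M$, we obtain two facts.

- **(G1)** $E_{\mu_\tau}p$ is a polynomial of degree at most $r$ in $\tau$. Indeed, it is the mean of $p^*(x,\tau)$ over uniform $x$. As $\mu_\tau$ is symmetric, the conclusion also holds for nonsymmetric $p$.
- **(G2)** For every $x$, $|p^*(x,\tau)|\le2^N\max_{t^{-1}(\tau)}|p|$. Indeed, the mean of $p^*(x,\tau)^2$ over uniform $x$ equals $E_{\mu_\tau}p^2$.

### 4.3 Nearly Uniform Inputs

Let $\ell\le n$ and put $W=\rho^k/\ell^{k-1}$. If $\ell\le\sqrt n$, then $W=\rho=\ell$. Otherwise $W=n/\rho\ge n^{1/(k+1)}$. In both cases $W\le\rho\le\ell$ and $\rho W\le n$. For a small constant $\varepsilon>0$, set

$$R=\varepsilon\ell,\qquad r=\lceil\varepsilon^2\rho\rceil,\qquad B=\lfloor e^{\varepsilon^2W}\rfloor,\qquad w=\ln B .$$

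In the remaining proofs, the constants in $O(\cdot)$ do not depend on $\varepsilon$, and $n$ is large in terms of $\varepsilon$. We have $w\to\infty$, $\ln r=o(w)$, and

$$w\le r\le2\varepsilon R,\qquad rw\le\varepsilon n,\qquad r^k\le2\varepsilon wR^{k-1}. \tag{7}$$

**Theorem 13.** *For $\log_2n\le\ell\le n$, there are a $(k,\ell)$-network $f=A(a_1,\ldots,a_k)$ and a nearly uniform $P$ with $\operatorname{ord}_P(f)=\Omega(\rho)$.*

*Proof.* Points of the set $\Omega$ have coordinates at most $e^{5R}$ in absolute value. By (3), (7), Proposition 9 and Lemma 10, the function $A$ has an $r$-witness $\lambda:\Omega\to[1,e^{O(R+rw)}]$.

Take $k$ gadgets with $M=\lceil e^{5R}\rceil+1$ and $m=200r+\lceil6\log_2M\rceil$, and let $a_1,\ldots,a_k$ be their values. They use $N=O(R)$ bits, and their weights are at most $M\le2^\ell$. By (G1), the function $2^N\sum_z\lambda(z)\mu_z$ is an $r$-witness for $A(a_1,\ldots,a_k)$. Its nonzero values lie in $[1,e^{O(R+rw)}]$. Since $R+rw\le2\varepsilon n$, Lemma 11 applies when $\varepsilon$ is small. □

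### 4.4 Uniform Inputs

For the uniform distribution we need an integer witness, and rounding an arbitrary witness destroys its orthogonality. We therefore construct a witness that is a real combination of parity functions on small subcubes. The coefficients of this combination can be rounded.

We use standard properties of B-splines (Schoenberg, 1946). Let $Z_\tau$ be the integer nearest to $\tau+\xi$, where $\xi$ is a sum of $2r$ independent uniform variables on $[-\frac12,\frac12]$.

**Lemma 14.** *For $j\le2r$, the moment $EZ_\tau^j$ is a polynomial of degree at most $j$ in $\tau$. For $|\tau|<\frac12$, the variable $Z_\tau$ takes the values $-r,\ldots,r$, and their probabilities are polynomials of degree at most $2r$ in $\tau$. For $|\tau|\le\frac14$, these probabilities are at least $(8r)^{-2r}$.*

*Proof.* We have $Pr(Z_\tau=v)=\psi(v-\tau)$, where $\psi$ is the density of a sum of $2r+1$ such uniform variables. This density is symmetric and unimodal, and is a polynomial of degree at most $2r$ between consecutive half-integers. At distance $s\le1$ inside its support $[-r-\frac12,r+\frac12]$, it equals $s^{2r}/(2r)!$. This proves the last two claims.

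The Fourier transform of $\psi$ vanishes to order $2r+1$ at the nonzero integers. So for $j\le2r$, the periodic function $E(Z_\tau-\tau)^j=\sum_v(v-\tau)^j\psi(v-\tau)$ is constant. The first claim follows by the binomial theorem. □

**Theorem 15.** *For $\log_2n\le\ell\le n^{2k/(3k-1)}/\ln n$, there is a $(k,\ell)$-network $f=A(a_1,\ldots,a_k)$ with $\operatorname{ord}_P(f)=\Omega(\rho)$ under the uniform distribution $P$.*

*Proof.* Keep the parameters of Section 4.3, and let $J=\lceil6R/w\rceil$. Then

$$J\ln(rJ)=o(w). \tag{8}$$

For $\ell\le\sqrt n$ this holds because $J$ is bounded. Otherwise it follows from $\ell\ln n/W^2=\ell\rho^2\ln n/n^2\to0$, by the hypothesis on $\ell$.

*The network.* Take $kJ$ gadgets with $M=B^2$ and $m=200r+\lceil6\log_2M\rceil=O(r)$. Denote their values by $t_{ij}$, for $1\le i\le k$ and $0\le j<J$. They use $N=O(rJ)$ bits. Put

$$T_{ij}=\sum_{j'\ge j}B^{j'}t_{ij'},\qquad a_i=T_{i0},\qquad f_0=A(a_1,\ldots,a_k).$$

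All weights are at most $B^{J+1}\le2^\ell$.

For $z\in\mathbb Z^k$ with all $|z_i|<B^{J-1}$, define a distribution $\pi_z$ on $\{0,1\}^N$ as follows. Set $T_{i0}=z_i$. For $1\le j<J$, let the numbers $T_{ij}/B^j$ be independent, with the distributions of $Z_{z_i/B^j}$. This determines integers $t_{ij}$ with $|t_{ij}|\le(2r+1)B<M$. Draw the bits from $\mu_t$. Under $\pi_z$ we always have $f_0=A(z)$.

*Cells.* Call $L\in\mathbb Z^k$ a *level* if $|(wL_i-3R)_{i\le k}|\le R+2kw$. For small $\varepsilon$, every level satisfies $2k+2\le L_i\le J-1$. Rounding coordinates upward shows the following:

$$\text{if }|y|\le R+2w,\text{ then some level }L\text{ has }B^{L_i}\ge e^{3R+y_i}\text{ for all }i. \tag{9}$$

The *box* of $L$ is $\{z\in\mathbb Z^k:|z_i|<B^{L_i}/2\text{ for all }i\}$. Applying (9) to $y_i=\ln|z_i|-3R+1$ shows that the boxes cover $\Omega$.

A *cell* of level $L$ is a subcube obtained by fixing all gadgets $(i,j)$ with $j\ge L_i$, in such a way that $|T_{ij}|\le rB^j$ for each of them. The other gadgets are free. If $z$ is in the box of $L$, then by Lemma 14 the distribution $\pi_z$ is supported on the cells of level $L$.

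Let $X$ be the union of all cells of all levels. Let $\mathcal P$ be the space of symmetric functions on $X$ that have degree at most $r$ on each cell. We claim that

$$\max_X|\varphi|\le e^{O(rw)}\max_X(-f_0\varphi)\qquad(\varphi\in\mathcal P). \tag{10}$$

To prove this, assume $\max|\varphi|=1$, and put $q(z)=E_{\pi_z}\varphi$ on the union of the boxes.

*Step 1: $q$ is a polynomial of degree at most $d=2rJ$ in each variable.* Let $z$ range over the box of $L$. The probability of a given cell of level $L$ is a constant times

$$\prod_i\prod_{j\ge L_i}Pr(Z_{z_i/B^j}=T_{ij}/B^j).$$

By Lemma 14 this is a polynomial of degree at most $2r(J-1)$ in each variable. Conditioned on the cell, the remaining $T_{ij}$ keep their independent distributions. By (G1) and Lemma 14, the conditional mean of $\varphi$ is a polynomial of degree at most $r$ in $z$. Thus $q$ is a polynomial of the stated degree on each box. All boxes contain $\{0,\ldots,d\}^k$, so these polynomials coincide.

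*Step 2: $\|q\|_{R+2w}\le e^{O(rw)}$.* Given an exponent $u$, choose $y$ with $|y|=R+2w$ and $u\cdot y=(R+2w)|u|$. Take $L$ from (9). Its box contains the grid $\prod_ih_i\{0,\ldots,d\}$, where $h_i=\lfloor B^{L_i}/(3d)\rfloor\ge e^{3R+y_i}/(4d)$. On this grid $|q|\le1$. Lagrange interpolation gives $|c_u|e^{u\cdot y}\le d^{O(d)}$, which is $e^{O(rw)}$ by (8).

*Step 3: either (10) holds for $\varphi$, or $\|q\|_R\ge e^{-O(rw)}$.* Choose a cell on which $|\varphi|$ attains 1. Let $L$ be its level, and put $L_i'=L_i-2k-1$. On this cell, the following are affine coordinates for the values of the free gadgets:

$$v_{i0}=\frac{T_{i0}}{B^{L_i'}},\qquad v_{ij}=\frac{T_{ij}-T_{i0}}{B^j}\quad(1\le j\le L'_i),\qquad v_{ij}=\frac{T_{ij}}{B^j}\quad(L_i'<j<L_i).$$

Every gadget value is at most $mM\le B^3$ in absolute value, so $|v_{ij}|\le B^{O(1)}$ throughout the cell. Write $\varphi$ on the cell as a polynomial $p^*(x,v)$ of degree at most $r$. Newton's forward difference formula has at most $(kJ+1)^r$ terms, and gives

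$$|p^*(x,v)|\le(kJ+1)^r\,2^r\,(\|v\|_\infty+r)^r\max_{v'}|p^*(x,v')|,$$

where $v'$ ranges over the grid with all coordinates in $\{0,\ldots,r\}$. Applying this at a point where $|\varphi|=1$, we find $x$ and a grid point $v'$ with $|p^*(x,v')|\ge e^{-O(rw)}$.

Put $z_i=B^{L_i'}v'_{i0}$. The number $z_i/B^j$ is an integer for $j\le L_i'$, and lies in $[0,\frac14]$ for $j>L_i'$. By Lemma 14, the values $T_{ij}$ specified by the cell and by $v'$ occur under $\pi_z$ with probability at least $(8r)^{-2rkJ}$. By (G2), some point of the cell with these values has $|\varphi|\ge2^{-N}e^{-O(rw)}$. Given the values, this point has probability at least $2^{-N}$. Using (8), we conclude that

$$E_{\pi_z}|\varphi|\ge e^{-O(rw)}.$$

Let $\delta=\max_X(-f_0\varphi)_+$. Since $|\varphi|\le f_0\varphi+2\delta$, we get $|q(z)|+2\delta\ge e^{-O(rw)}$.

Finally, $|z_i|\le B^{L_i-2k}$. By the definition of a level, there is therefore $y$ with $|y|\le R$ and $|z_i|\le e^{3R+y_i}$ for all $i$. Hence $|q(z)|\le(d+1)^k\|q\|_R$, which proves Step 3.

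*Step 4: proof of (10).* We may now assume, for a constant $C\ge1$ depending only on $k$, that

$$\|q\|_{R+2w}\le e^{Crw},\qquad\|q\|_R\ge e^{-Crw}.$$

Let $q_0$ consist of the terms of $q$ of total degree at most $r'=\lceil4C\sqrt k\rceil r$. Every omitted term has $|u|>4Cr$, and so satisfies $|c_u|e^{(R+w)|u|}\le e^{-3Crw}$. Therefore $\|q_0\|_R=\|q\|_R$, and $|q-q_0|\le(d+1)^ke^{-3Crw}$ on $\Omega$.

By (7), Proposition 9 applies with degree $r'$ when $\varepsilon$ is small. It gives $z\in\Omega$ with

$$E_{\pi_z}[-f_0\varphi]=-A(z)q(z)\ge e^{-O(r)-Crw}-(d+1)^ke^{-3Crw}\ge e^{-2Crw}.$$

This proves (10).

*Rounding the witness.* Lemma 10 gives $\lambda:X\to[1,e^{O(rw)}]$ such that $\lambda f_0$ is orthogonal to $\mathcal P$. Permutations of the primed bits within gadgets preserve $f_0$ and map cells to cells. After averaging $\lambda$ over them, $\lambda f_0$ is orthogonal to every function on $X$ that has degree at most $r$ on each cell, whether symmetric or not.

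A function on a cube has degree at most $r$ exactly when it is orthogonal to the $\pm1$-valued parity function of every $(r+1)$-dimensional face. Hence $\lambda f_0$ is a linear combination of the parity functions of such faces of cells, each extended by zero. At most $2^N$ of them are needed.

Multiply the coefficients by $2^N$ and round them to the nearest integers. The resulting function is integer-valued, supported on $X$, and orthogonal to all polynomials of degree at most $r$. At each point it differs from $2^N\lambda f_0$ by at most $2^{N-1}$, so it has the sign of $f_0$ throughout $X$. Its absolute value is thus an integer $r$-witness bounded by $e^{O(rw)}$. Since $N=O(rw)$ and $rw\le\varepsilon n$, Lemma 11 completes the proof. □

## 5 Conclusions

For a network with $k$ threshold neurons in its first hidden layer, the probabilistic rules of order $O((n\log n)^{k/(k+1)})$ determine the Boolean rule. This holds for all weights and for dependent inputs, as long as every input vector has probability at least $2^{-O(n)}$. For $\ell$-bit weights with $\log_2n\le\ell\le n$, the worst-case order is $\Theta(\min\{\ell,(n\ell^{k-1})^{1/(k+1)}\})$.

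One gap remains. Under the exactly uniform distribution, we proved tightness only for $\ell\le n^{2k/(3k-1)}/\ln n$. For larger weights, Theorem 15 gives the lower bound $\Omega(n^{(2k-1)/(3k-1)}/\log n)$. For two neurons with unrestricted weights, the exponent under the uniform distribution thus lies between $3/5$ and $2/3$.

As in Chow's theorem, the rules are assumed to be known exactly, and the competing Boolean function is arbitrary. We do not know how far the order drops if the competitor must also be a small network. Efficient reconstruction of the Boolean rule is also left open.
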